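# CONVERGENCE BARRIERS FOR STOCHASTIC COLLOCATION IN OPTIMAL CONTROL WITH A RANDOM INTERFACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic equation with a random interface depends smoothly on its parameters once the interface is mapped to a fixed position. A deterministic control, however, stays in physical space. This paper asks how fast any collocation rule can compute such a control. We consider linear-quadratic distributed control in $d$ dimensions, without spatial discretization, and a smooth interface that is affine in $M$ random variables. For generic data, no consistent sequence of $Q$-point rules has control error $o(Q^{-2})$, whatever its nodes and weights. For smooth densities the exponent $1/2+3/(2k)$ is attainable up to an arbitrarily small loss, where $k\le d$ is the least number of combinations of the interface modes without a common zero. This exponent is optimal for generic data if $k=1$, and under a nondegeneracy condition if $k=M$. Adding a random variable can therefore raise the best rate, and every consistent symmetric sparse grid can miss it. We also identify $Q\sim\alpha^{-1/4}$ as the generic threshold for computing the optimal value as the control cost $\alpha$ tends to zero. Finally, a modified scheme with the same number of PDE solves per node converges faster than every power of $Q$ for smooth product densities.

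**Key words.** PDE optimization, random interface, stochastic collocation, sparse grids, lower bounds

**AMS subject classifications.** 49M25, 65D32, 65N35, 35R60

**1. Introduction.** The position of a material interface is often uncertain. The usual treatment maps each realization to a reference configuration, where the solution depends smoothly on the random variables and high-order quadrature is effective. Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders [11, Sec. 5.1] use this transformation in the first example for their trust-region method with adaptive sparse grids. They prove that the transformed state is differentiable in the interface position when the *transformed* control is held fixed. But their control is chosen before the interface is observed. It is fixed in physical coordinates, and the gradient is an average in those coordinates.

We ask what this costs: *how fast can the optimal control of a collocation model converge, if its nodes and weights are chosen in the best possible way?* We consider all sequences of rules that are consistent, meaning that they converge uniformly on a Hölder ball.

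The rate is algebraic even when the data, the density, and the optimal control are infinitely differentiable. Theorem 4.1 gives the barrier $Q^{-2}$ for generic data, and Proposition 6.1 verifies it for the example of [11]. For smooth densities, Theorems 4.3 and 4.4 show that the best exponent depends on the zeros of the interface modes. In the radially symmetric example of Section 6.2, a circle perturbed by its two first harmonics has exact order $Q^{-5/4}$, and a sphere perturbed by its three first harmonics has exact order $Q^{-1}$. Making the radius random as well improves both to $Q^{-2+\epsilon}$. Theorem 4.5 treats small control costs. Theorem 5.1 shows that, for smooth product densities, the algebraic barriers disappear if the control operator is projected instead of sampled.

Parametric regularity in the reference configuration is established in [4, 8, 9]. For control problems with smooth parameter dependence, convergence rates are known for quasi-Monte Carlo [6] and Gauss rules [14], and Monte Carlo sampling is analyzed in [16]. The closest work on interfaces is that of Scarabosio [18]. She shows that point values in physical coordinates lose smoothness along hyperplanes in parameter space, observes numerically that adaptive sparse grids slow down, and turns to multilevel Monte Carlo. We know of no earlier lower bounds or optimal exponents for this control problem.

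The exponent $1/2+3/(2M)$ is familiar from approximation by sums of kinked ridge functions. It occurs for zonotopes [2] and in saturation results for shallow networks [12, 13]. Those results concern an explicit kernel. Here the kernel solves a PDE, depends on the unknown optimal control, and has kinks only in directions selected by the geometry. Our proofs borrow antithetic stratification [7], smoothing by partial integration [5], the bump functions of quadrature lower bounds [17], inversion of generalized Radon transforms [1], and the effective-dimension argument of ridge regression [3].

Sections 2 and 3 describe the problem and its discretization. Section 4 contains the barriers, Section 5 the modified scheme, and Section 6 three examples. Two longer proofs are deferred to the appendices.

**2. Problem Formulation.** Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded smooth domain. Let $\Sigma\subset D$ be a compact smooth hypersurface without boundary (a finite set if $d=1$) that splits $D$ into open sets $D_-$ and $D_+$ lying on its two sides. With $n$ the unit normal pointing into $D_+$, we use coordinates $x=s+tn(s)$, $s\in\Sigma$, $|t|\le t_0$, on a tubular neighborhood contained in $D$. For $y\in\Gamma=[-1,1]^M$, the interface is
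$$\Sigma(y)=\{(s,t):t=y\cdot\psi(s)\}.$$
The components of $\psi$ are called modes. The next assumption holds throughout.

ASSUMPTION 2.1. *The map $\psi\in C^\infty(\Sigma;\mathbb R^M)$ satisfies $0<\sum_j|\psi_j(s)|<t_0$ for all $s$. The vector $y$ has a bounded density $\rho$ on $\Gamma$. The coefficient $a(y,\cdot)$ takes fixed values $a_\pm>0$, $a_+\ne a_-$, on the two sides of $\Sigma(y)$. The data satisfy $f\in C^\infty(\mathbb R^M\times\overline D)$ and $w\in C^\infty(\overline D)$.*

Some results also need a smooth density.

ASSUMPTION 2.2. *The extension of $\rho$ by zero belongs to $C^\infty(\mathbb R^M)$.*

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, and $E$ for integration against $\rho$. Let $S(y)$ be the inverse of $-\nabla\cdot a(y,\cdot)\nabla$ with homogeneous Dirichlet conditions. It is self-adjoint on $L^2(D)$. For $\alpha>0$, the problem is
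$$\min_{z\in L^2(D)}J(z)=\tfrac12E\big[\|S(y)(z+f(y))-w\|^2\big]+\tfrac\alpha2\|z\|^2. \tag{2.1}$$
Its unique solution $z^*$ is characterized by
$$\alpha z^*+E[p]=0,\qquad p(y)=S(y)r(y),\qquad r(y)=S(y)(z^*+f(y))-w. \tag{2.2}$$
A property holds for *generic data* if it holds for all $(f,w)$ outside a proper linear subspace that is closed in the $L^2$ topology.

**2.1. The Reference Configuration.** Fix an open cube $\Gamma'\supset\Gamma$ with $t_1:=\sup_{\Gamma'\times\Sigma}|y\cdot\psi|<t_0$. Choose $\chi\in C_c^\infty(-t_0,t_0)$ with $\chi(0)=1$ and $t_1\|\chi'\|_\infty<1$. Then $F_y(s,t)=(s,t+\chi(t)\,y\cdot\psi(s))$, extended by the identity, is a diffeomorphism taking $\Sigma$ to $\Sigma(y)$. Let $A(y):H_0^1\to H^{-1}$ be the pulled-back elliptic operator. Define $B(y):L^2\to H^{-1}$ through $B(y)^*v=v\circ F_y^{-1}$. Then
$$S=B^*A^{-1}B.$$
In operator norm, $A$ is smooth in $y$ and $B$ is Lipschitz. Hence $S$ is Lipschitz.

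For $l\ge0$, let $\mathcal V^{l+2}$ consist of the functions in $H_0^1(D)$ that are $H^{l+2}$ on $D_\pm$. Let $\mathcal X^l$ consist of the functionals $v\mapsto\int_Dhv+\int_\Sigma h_\Sigma v$ with $h\in H^l(D_\pm)$ and $h_\Sigma\in H^{l+1/2}(\Sigma)$. Set $\mathcal V^1=H_0^1$ and $\mathcal X^{-1}=H^{-1}$. By boundary and transmission regularity [15, Ch. 4],
$$A(y):\mathcal V^{l+2}\to\mathcal X^l\ \text{ is an isomorphism for all integers }l\ge-1. \tag{2.3}$$
These operators, and therefore their inverses, are $C^\infty$ in $y\in\overline{\Gamma'}$.

**2.2. The Adjoint Flux.** Put $\gamma_yU(s)=U(s,y\cdot\psi(s))$. The random variable $y\cdot\psi(s)$ has a density bounded uniformly in $s$, so
$$E\big[\|\gamma_yU\|_{L^2(\Sigma)}^2\big]\lesssim\|U\|^2. \tag{2.4}$$
Let $G(y)h\in L^2(\Sigma)$ be the jump of the normal derivative of $S(y)h$ across $\Sigma(y)$, multiplied by the surface Jacobian. It is a nowhere vanishing multiple of the flux of $S(y)h$. By (2.3), $G(y):L^2(D)\to L^2(\Sigma)$ is uniformly bounded. Green's formula on the two sides gives
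$$S(y)(-\Delta U)=U/a(y)-G(y)^*\gamma_yU,\qquad U\in H^2\cap H_0^1. \tag{2.5}$$
Set $g(y,\cdot)=G(y)r(y)$. By (2.4), there is a *mean flux* $m\in L^2(D)$ with $(m,U)=E[\int_\Sigma g\,\gamma_yU\,ds]$. Equations (2.2) and (2.5) yield
$$\alpha\Delta z^*=E[r/a]-m. \tag{2.6}$$
In particular, $z^*\in H^2\cap H_0^1$.

PROPOSITION 2.3. *For every $\alpha>0$, we have $m\ne0$ for generic data. This remains true if $f$ is required to be deterministic.*

*Proof.* The map $(f,w)\mapsto m$ is linear and $L^2$-continuous. Suppose it vanishes for all smooth deterministic data, and hence on $L^2(D)^2$. For any $w$, (2.2) shows that
$$f=-\alpha^{-1}E[S]w\quad\Longrightarrow\quad z^*=-f,\quad r=-w. \tag{2.7}$$
Then (2.6) gives $E[S]w=(-\Delta)^{-1}(E[1/a]\,w)$. Since $E[S]$ is self-adjoint, multiplication by $E[1/a]$ commutes with $(-\Delta)^{-1}$. The first Dirichlet eigenvalue is simple with a positive eigenfunction, so $E[1/a]$ is constant. But it equals $1/a_\pm$ where $t_1<\pm t<t_0$. □

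THEOREM 2.4. *Under Assumption 2.2, $z^*\in C^\infty(\overline D)$, and $p(y,x)$ is continuous and is smooth up to the boundary on each set $\Omega_\pm=\{(y,x):y\in\Gamma',\ x\in F_y(D_\pm)\}$. If the orthogonal projection of $\psi$ onto a subspace $V\subset\mathbb R^M$ vanishes nowhere, then $y''\mapsto\int_V(\rho p)(y'+y'')\,dy'$ belongs to $C_c^\infty(V^\perp;L^2(D))$.*

Appendix A contains the proof.

**3. Stochastic Collocation.** A rule with at most $Q$ nodes $y^i\in\Gamma$ and real weights $\omega_i$ is written $E_Q[v]=\sum_i\omega_iv(y^i)$. Replacing $E$ by $E_Q$ in (2.1) gives the collocation model $J_Q$ of [11, (3.2)]. We consider sequences of rules with $Q\to\infty$. The rules may depend on the data, as adaptive rules do.

DEFINITION 3.1. *A sequence of rules is consistent if*
$$\sup\{|E_Q[v]-E[v]|:\|v\|_{C^{0,1/2}(\Gamma)}\le1\}\to0.$$

By duality, the same convergence then holds for Banach-valued integrands. Weakly convergent rules with nonnegative weights are consistent by the Arzelà–Ascoli theorem.

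For product densities, sparse grids whose index sets increase to $\mathbb N_+^M$ are also consistent, provided the univariate rule of level $i$ has a uniformly bounded absolute weight sum and degree of exactness at least $c2^i$. Indeed, Jackson's theorem bounds the tensor difference with index $(i_1,\dots,i_M)$ by $C2^{-\max_j i_j/2}\|v\|_{C^{0,1/2}}$, which is summable.

LEMMA 3.2. *For a consistent sequence and large $Q$, the model $J_Q$ has a unique minimizer $z_Q$, and*
$$\|z_Q-z^*\|\asymp\|e_Q\|,\qquad e_Q:=(E_Q-E)[p].$$

*Proof.* Since $S$ is Lipschitz, the Hessian $H_Q=\alpha+E_Q[S^2]$ converges in norm to $\alpha+E[S^2]$. Thus $\alpha/2\le H_Q\le C$ for large $Q$. Moreover, $H_Q(z^*-z_Q)=\nabla J_Q(z^*)=e_Q$. □

REMARK 3.3. Suppose an iterate $z$ satisfies the stopping test $\|\nabla J_Q(z)\|\le\mathrm{tol}$ and the gradient condition $\|\nabla J_Q(z)-\nabla J(z)\|\le\xi\|\nabla J_Q(z)\|$ of [11]. Strong convexity gives $\|z_Q-z^*\|\le(3+\xi)\,\mathrm{tol}/\alpha$ for large $Q$. A lower bound of order $Q^{-\beta}$ therefore forces $Q\gtrsim\mathrm{tol}^{-1/\beta}$ along any consistent sequence of models.

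**4. Convergence Barriers.**

**4.1. A Barrier for Every Geometry.** The sampled interfaces occupy no volume, and a control can avoid all of them. Given $\varphi\in C_c^\infty(D)$ and $\epsilon\in(0,1)$, take the indicator function of $\{x:\operatorname{dist}(x,\bigcup_i\Sigma(y^i))>2\epsilon/Q\}$, mollify it at radius $\epsilon/Q$, and multiply by $\varphi$. The result $\varphi_Q$ vanishes near every $\Sigma(y^i)$ and differs from $\varphi$ on a set of measure $O(\epsilon)$. Hence
$$|\varphi_Q|\le|\varphi|,\qquad\|\varphi_Q-\varphi\|\le C_\varphi\epsilon^{1/2},\qquad\|\Delta\varphi_Q\|\le C_\varphi Q^2/\epsilon^2, \tag{4.1}$$
and, by (2.5),
$$S(y^i)(-\Delta\varphi_Q)=\varphi_Q/a(y^i)\quad\text{for all }i. \tag{4.2}$$

THEOREM 4.1. *If $m\ne0$, there is $c>0$ such that every consistent sequence satisfies*
$$\liminf_{Q\to\infty}Q^2\|z_Q-z^*\|\ge c.$$

*Proof.* Choose $\varphi$ with $(m,\varphi)=1$. Fix $\epsilon$ so small that $(m,\varphi_Q)\ge1/2$ for every rule. By (2.5) and (4.2),
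$$(e_Q,-\Delta\varphi_Q)=\big((E_Q-E)[r/a],\varphi_Q\big)+(m,\varphi_Q).$$
The map $y\mapsto r(y)$ is Lipschitz in $L^2$ and bounded in $H^1$. The coefficients at two parameter values a distance $\delta$ apart differ only in a strip of normal width $O(\delta)$. By the Sobolev inequality along normal lines, the $L^2$ norm of $r$ on this strip is $O(\delta^{1/2})$. Thus $r/a\in C^{0,1/2}(\Gamma;L^2)$, and the first term on the right tends to zero. The claim follows from (4.1) and Lemma 3.2. □

**4.2. Dependence on the Modes.**

DEFINITION 4.2. *The number $k=k(\psi)$ is the least dimension of a subspace $V\subset\mathbb R^M$ onto which the projection of $\psi$ vanishes nowhere.*

Thus $k=1$ means that some combination of the modes has no zero, and $k=M$ means that every nonzero vector is parallel to some $\psi(s)$.

We always have $k\le\min\{M,d\}$. To see this, consider the pairs $(\Lambda,s)\in\mathbb R^{d\times M}\times\Sigma$ with $\Lambda\psi(s)=0$. They form a manifold of dimension $dM-1$, so almost every matrix $\Lambda$ occurs in no such pair. Take $V$ to be the row space of such a matrix.

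THEOREM 4.3. *Under Assumption 2.2, for every $\epsilon>0$ there is a consistent sequence with positive weights such that*
$$\|z_Q-z^*\|\lesssim Q^{-\frac12-\frac3{2k}+\epsilon}.$$
*If $k=M$, one may take $\epsilon=0$.*

*Proof.* Identify $V$ with $\mathbb R^k$ and $V^\perp$ with $\mathbb R^{M-k}$. Tile $V$ by cubes of side $h$ and centers $c_j$. Let $\eta_j$ be independent and uniform in $[-h/2,h/2]^k$, and set
$$E_Q[v]=H^{M-k}\sum_{y''\in H\mathbb Z^{M-k}}\sum_j\frac{h^k}2\big[(\rho v)(c_j+\eta_j,y'')+(\rho v)(c_j-\eta_j,y'')\big].$$
This rule has $O(h^{-k}H^{k-M})$ nonzero weights, all positive. It is a Riemann sum, so it is consistent as $h,H\to0$ for any values of the $\eta_j$.

Fix $y''$, and let $\varepsilon_j\in L^2(D)$ be the error of the two-point rule for $\rho p$ on the $j$th cube. These errors are independent and have mean zero. By Theorem 2.4, $y\mapsto(\rho p)(y,x)$ is uniformly Lipschitz and has bounded second derivatives where $x\notin\Sigma(y)$. The two-point rule is exact for affine functions. Hence $|\varepsilon_j(x)|\lesssim h^{k+2}$ unless $x\in\Sigma(y)$ for some $y$ in the cube. The exceptional $x$ form a set of measure $O(h)$, on which $|\varepsilon_j(x)|\lesssim h^{k+1}$. Therefore $\|\varepsilon_j\|^2\lesssim h^{2k+3}$, and $\sum_j\varepsilon_j$ has mean square norm $O(h^{k+3})$.

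Taking the weighted sum over $y''$, we find values of the $\eta_j$ for which the total error of the inner rules is $O(h^{(k+3)/2})$. What remains is the error of the trapezoidal rule for the smooth, compactly supported partial integral in Theorem 2.4. By Poisson summation, it is $O(H^L)$ for every $L$. Choose $H=h^\delta$ with $\delta$ small and apply Lemma 3.2. If $k=M$, there is no outer rule. □

For the converse, fix $y_0$ with $\rho(y_0)>0$. Call $s\in\Sigma$ *active* if $g(y_0,s)\ne0$ and if $\psi(s)$ and its first tangential derivatives span $\mathbb R^M$. Let
$$\mathcal C(y_0)=\{\tau\psi(s):\tau\ne0,\ s\text{ active}\}.$$
The condition $\mathcal C(y_0)=\mathbb R^M\setminus\{0\}$ is a nondegenerate form of $k=M$.

THEOREM 4.4. *Let Assumption 2.2 hold, let $\rho(y_0)>0$, and consider a consistent sequence. Suppose that either*

1. *$\mathcal C(y_0)=\mathbb R^M\setminus\{0\}$, or*
2. *$y_0=0$, the set $\mathcal C(0)$ contains $[0,\infty)^M\setminus\{0\}$, and $\rho$ and all the rules are invariant under each sign change $y_j\mapsto-y_j$.*

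*Then, with $c>0$ independent of the sequence,*
$$\liminf_{Q\to\infty}Q^{\frac12+\frac3{2M}}\|z_Q-z^*\|\ge c.$$

The proof, in Appendix B, reconstructs the quadrature error measure near $y_0$ from the gradient error $e_Q$, up to a smooth remainder. In case 1, Theorems 4.3 and 4.4 agree up to constants.

**4.3. Small Control Costs.** We now let $\alpha\in(0,1]$ vary, with all constants independent of $\alpha$. Write $J^*(\alpha)=\inf J$ and $J_Q^*(\alpha)=\inf J_Q$. The threshold below is the same for all $d$, $M$, and $\psi$.

THEOREM 4.5. *(a) For generic data, every consistent sequence and every choice of $\alpha_Q>0$ with $\alpha_Q^{1/4}Q\to0$ satisfy*
$$\limsup_{Q\to\infty}\big(J_Q^*(\alpha_Q)-J^*(\alpha_Q)\big)<0.$$
*(b) For all data, Monte Carlo sampling with $Q$ independent nodes satisfies*
$$\mathbb E\,|J_Q^*(\alpha)-J^*(\alpha)|\lesssim(\alpha^{1/4}Q)^{-1/2}.$$

*Proof.* Each $x\in\overline D$ lies on $\Sigma(y)$ with probability zero. By compactness, there are a finite smooth partition of unity $\{\zeta_j\}$ on $\overline D$ and sets $\Gamma_j\subset\Gamma$ of positive probability such that $\Sigma(y)$ misses $\operatorname{supp}\zeta_j$ for $y\in\Gamma_j$. For $U=(-\Delta)^{-1}z$, $\phi\in H^2\cap H_0^1$, and any $\eta_j\in\Gamma_j$, we have
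$$(U,\Delta\phi)=-\sum_j(z,\zeta_j\phi)=\sum_j\big(a(\eta_j)S(\eta_j)z,\Delta(\zeta_j\phi)\big). \tag{4.3}$$
Thus $\|U\|\lesssim\sum_j\|S(\eta_j)z\|$. Together with (2.4) and (2.5), this gives
$$E[\|Sz\|^2]\asymp\|U\|^2. \tag{4.4}$$

(a) In $\mathcal H=L^2_\rho(\Gamma;L^2(D))$, let $R_0$ be the closure of $\{Sz:z\in L^2(D)\}$, and let $R_1$ be the closure of $R_0+\{\varphi/a:\varphi\in C_c^\infty(D)\}$. With $h=w-Sf$, we have $J^*(\alpha)\ge\frac12\operatorname{dist}(h,R_0)^2$. For fixed $z$, $\varphi$, and $\epsilon$, (4.1) and (4.2) give
$$J_Q(z-\Delta\varphi_Q)=\tfrac12E_Q\big[\|Sz+\varphi_Q/a-h\|^2\big]+O(\alpha_QQ^4).$$
The integrands are bounded in $C^{0,1/2}(\Gamma)$ because $|\varphi_Q|\le|\varphi|$. Letting $Q\to\infty$, then $\epsilon\to0$, and minimizing over $z$ and $\varphi$, we obtain $\limsup J_Q^*(\alpha_Q)\le\frac12\operatorname{dist}(h,R_1)^2$.

The two distances agree exactly when $h\perp R_1\ominus R_0$. This is a closed linear condition. Since each $S(y)$ is self-adjoint and injective, the functions $Sf$ with smooth $f(y,x)$ are dense in $\mathcal H$. It remains to show that $R_1\ne R_0$.

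Take $\varphi=1$ near $\{|t|\le t_1\}$, and suppose $Sz_l\to\varphi/a$ in $\mathcal H$. By (4.4), $(-\Delta)^{-1}z_l$ converges in $L^2$. Passing to the limit in (4.3) along an almost surely convergent subsequence identifies the limit as $\varphi$. Then (4.4) gives $S(y)(-\Delta\varphi)=\varphi/a(y)$ almost surely. This is impossible, since the left side is in $H^1$ and the right side jumps.

(b) Set $\kappa=(\alpha^{1/4}Q)^{-1}$ and $|z|_\alpha^2=\|U\|^2+\alpha\|z\|^2$, and let $|\cdot|_*$ be the dual Hilbert norm. The trace and interpolation inequalities give $\|\gamma_yU\|_{L^2(\Sigma)}^2\lesssim\|U\|^{3/2}\|z\|^{1/2}$. By (2.5),
$$\|S(y)z\|^2\lesssim\alpha^{-1/4}|z|_\alpha^2.$$
From $J(z^*)\le J(0)$ and (4.4) we get $E[\|r\|^2]+|z^*|_\alpha^2\lesssim1$. Consequently $\|r(y)\|^2\lesssim\alpha^{-1/4}$ and $|p(y)|_*^2\lesssim\alpha^{-1/4}\|r(y)\|^2$. Independence yields
$$\operatorname{Var}J_Q(z^*)\lesssim\kappa,\qquad\mathbb E|e_Q|_*^2\lesssim\kappa.$$
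Outside an event of probability $O(1/Q)$, each $\Gamma_j$ receives at least half its expected number of nodes. Then (4.3) gives $(H_Qz,z)\gtrsim|z|_\alpha^2$, so $0\le J_Q(z^*)-J_Q^*(\alpha)\lesssim|e_Q|_*^2$. Both optimal values always lie in a fixed bounded interval. The expected error is therefore $O(\min\{1,\kappa^{1/2}+\kappa\})=O(\kappa^{1/2})$. □

**5. Collocation with a Projected Control.** We fix $\alpha$ again. The kinks in the collocated gradient come from evaluating $B(y)^*$ at isolated points. We therefore sample $A$, whose inversion is the PDE solve, and average $B$.

Suppose $\rho$ is a product density. Let $y^i$, $\omega_i>0$, and $\ell_i$ be the nodes, weights, and Lagrange polynomials of its tensor Gauss rule with $N_j$ points in direction $j$, so that $Q=\prod_jN_j$. Define
$$B_i=\omega_i^{-1}E[\ell_iB],\qquad A(y^i)\widehat u_i=B_iz+B(y^i)f(y^i),$$
$$\widetilde J_Q(z)=\tfrac12\sum_i\omega_i\|B(y^i)^*\widehat u_i-w\|^2+\tfrac\alpha2\|z\|^2.$$
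This model is $\alpha$-strongly convex, and
$$\nabla\widetilde J_Q(z)=\alpha z+E\Big[B^*\sum_i\ell_i\widehat p_i\Big],\qquad A(y^i)\widehat p_i=B(y^i)\big(B(y^i)^*\widehat u_i-w\big). \tag{5.1}$$
A gradient still requires one state and one adjoint solve per node. The additional integrals involve the known map $F_y$ and require no PDE solves. We assume they are evaluated exactly.

THEOREM 5.1. *Let $\rho$ be a product density and let $N_1=\dots=N_M=N$. The minimizer $\widetilde z_Q$ of $\widetilde J_Q$ satisfies $\|\widetilde z_Q-z^*\|\lesssim N^{-3}$. Under Assumption 2.2,*
$$\|\widetilde z_Q-z^*\|\le C_LQ^{-L}\quad\text{for every }L.$$

*Proof.* Put $b(y)=B(y)z^*\in H^{-1}$ and $\widehat p(y)=p(y)\circ F_y\in H_0^1$. Let $\varepsilon(v)$ be the error of best uniform approximation of $v$ by polynomials of degree less than $N_j$ in $y_j$.

Gauss exactness gives $E[\ell_i\ell_j]=\omega_i\delta_{ij}$. Hence $\Pi v=\sum_i\ell_i\omega_i^{-1}E[\ell_iv]$ is the $L^2_\rho$-orthogonal projection onto these polynomials, and the interpolant satisfies $\|Iv\|_{L^2_\rho}^2=\sum_i\omega_i\|v(y^i)\|^2$. Both operators reproduce the polynomials and have norm one from the uniform norm to $L^2_\rho$. Therefore
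$$\sum_i\omega_i\|B_iz^*-b(y^i)\|_{H^{-1}}^2=\|\Pi b-Ib\|_{L^2_\rho}^2\le4\varepsilon(b)^2.$$
At $z=z^*$, stability of the two solves gives $\|\sum_i\ell_i\widehat p_i-I\widehat p\|_{L^2_\rho}\lesssim\varepsilon(b)$. Also $\|I\widehat p-\widehat p\|_{L^2_\rho}\le2\varepsilon(\widehat p)$ and $\alpha z^*=-E[B^*\widehat p]$. By (5.1), for any $N_1,\dots,N_M$,
$$\alpha\|\widetilde z_Q-z^*\|\le\|\nabla\widetilde J_Q(z^*)\|\lesssim\varepsilon(b)+\varepsilon(\widehat p). \tag{5.2}$$
Now
$$\widehat p=A^{-1}\big(BB^*A^{-1}(b+Bf)-Bw\big), \tag{5.3}$$
and $BB^*$ is multiplication by $\det DF_y$. Thus $\widehat p$ is at least as smooth in $y$ as $b$. By Lemma A.1, $b\in C^{l+1}(\Gamma;H^{-1})$ if $z^*\in H^l$. We may always take $l=2$, and under Assumption 2.2 we may take any $l$. Jackson's theorem completes the proof. □

**6. Examples.**

**6.1. A One-Dimensional Interface.** In [11, Sec. 5.1], $D=(-1,1)$, $a_-=0.1$, $a_+=10$, and $w=1$. After the parameters are scaled to $[-1,1]^2$, the density is uniform, $\psi=(0.1,0)$, and $f=\exp(-(x-y_2/2)^2)$.

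PROPOSITION 6.1. *In this example, for every $\alpha>0$, all consistent sequences have error at least $cQ^{-2}$ for large $Q$. The scheme of Section 5, with suitable $N_1,N_2$, has error $O(Q^{-3+\epsilon})$ for any $\epsilon>0$.*

*Proof.* By (5.3), $b$ and $\widehat p$ are sums of a $C^3$ function of $y_1$ and a $C^\infty$ function of $y$. Taking $N_2=\lceil N_1^\delta\rceil$ with $\delta$ small in (5.2) proves the second claim.

For the first claim we show that $m\ne0$. Let $\bar f=E[f]$, and let $-U''=z^*+\bar f$ with $U(\pm1)=0$. Write $\eta=y_1/10$, $\beta_\pm=1/a_\pm$, $\beta=\beta_--\beta_+$, and
$$L_j(\eta)=\beta_-^j(1+\eta)+\beta_+^j(1-\eta),\qquad P(\eta)=\tfrac13\big(\beta_-^2(1+\eta)^3+\beta_+^2(1-\eta)^3\big).$$
The optimal state averaged over $y_2$ is
$$\bar u(\eta,x)=\begin{cases}\beta_-\big(U(x)+c(\eta)(1+x)\big),&x<\eta,\\ \beta_+\big(U(x)-c(\eta)(1-x)\big),&x>\eta,\end{cases}\qquad c=-\beta U/L_1.$$
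Suppose $m=0$. Then the adjoint averaged over $y_2$ has zero flux at $x=\eta$ for all $|\eta|<0.1$. Its continuity at that point reads
$$\beta_-\int_{-1}^\eta(1+x)(\bar u-1)\,dx=\beta_+\int_\eta^1(1-x)(\bar u-1)\,dx.$$
Inserting $\bar u$ and differentiating gives $(Pc)'-L_1L_2c/\beta=L_1$.

Choose a ray from $0$ in $\mathbb C$ with argument in $(\pi/4,\pi/2)$ that misses the zeros of $P$. Since $P$ has degree three, the equation has the form $c'=O(|\eta|^{-1})c+O(|\eta|^{-2})$ at infinity. Thus $c$ continues analytically along the ray, and $c$, its derivatives, and its primitive grow at most polynomially there.

On $(-0.1,0.1)$, the function $E[r/a]$ is a combination of $1$, $U$, and $\int_0^xc$ with polynomial coefficients. By (2.6), $\bar f''=-U''''-E[r/a]/\alpha$ on this interval. Hence $\bar f'$ grows at most polynomially along the ray. This contradicts $\bar f'(x)=-2e^{-x^2-1/4}\sinh x$, so Theorem 4.1 applies. □

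**6.2. An Additional Random Variable Can Help.** Let $d\ge2$, let $D$ be the ball of radius $2$ about the origin, and let $\Sigma$ be the unit sphere. Take $M=d$, $\psi(s)=\delta s$ with $\delta$ small, $f=0$, and $w=1$. Let $\rho$ be smooth, radial, supported in the unit ball, and positive at $0$.

By rotation invariance, $g(0,\cdot)$ is a constant, and this constant is analytic in $\alpha>0$. As $\alpha\to\infty$, we have $z^*\to0$, so the constant tends to $-G(0)1$. This limit is nonzero because the flux of $S(0)1$ on $\Sigma$ has magnitude $1/d$. Thus every point of $\Sigma$ is active for all $\alpha$ outside a discrete subset of $(0,\infty)$. For these $\alpha$, Theorems 4.3 and 4.4 give the exact optimal order
$$Q^{-1/2-3/(2d)}.$$
Now add the constant mode $\psi_{d+1}=\delta$, with an independent random variable that has a smooth density. Then $k=1$, and the order $Q^{-2+\epsilon}$ becomes attainable.

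**6.3. Sparse Grids Can Miss the Best Rate.** Keep this geometry with $d=M=2$. In terms of the polar angle $\theta$, let
$$\psi=\delta(\cos\phi,\sin\phi),\qquad\phi=\tfrac\pi4+\tfrac\pi3\sin\theta.$$
Let $\rho$ be a smooth product of even densities with $\rho(0)>0$. For any $\alpha>0$, take $w=1$ and $f$ as in (2.7). This $f$ is smooth by Lemmas A.1 and A.2, and $g(0,\cdot)=-G(0)1$ is a nonzero constant.

Every value $\phi\in[0,\pi/2]$ is attained at a point where $\phi'\ne0$, so case 2 of Theorem 4.4 applies. Every consistent sequence of sparse grids built from symmetric univariate rules therefore has error at least $cQ^{-5/4}$ for large $Q$, however its index sets are selected. On the other hand, $\psi_1+\psi_2>0$, so Theorem 4.3 supplies positive rules with error $O(Q^{-2+\epsilon})$.

**7. Conclusions.** Smooth parameter dependence in the reference configuration does not give high-order convergence of collocated optimal controls. For generic data, consistent rules are limited to order two. For smooth densities we have found the best exponent when $k=1$ with generic data, and when $k=M$ under a nondegeneracy condition. For $1<k<M$ and generic data, our results only place it between $1/2+3/(2k)$ and $2$.

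The lower bounds concern models of the form $J_Q$ on the full control space. They do not limit all methods that use $Q$ PDE solves, as Section 5 shows. We have not analyzed spatial discretization or the cost of the additional integrals in (5.1).

REFERENCES

[1] G. BEYLKIN, *The inversion problem and applications of the generalized Radon transform*, Comm. Pure Appl. Math., 37 (1984), pp. 579–599.

[2] J. BOURGAIN, J. LINDENSTRAUSS, AND V. MILMAN, *Approximation of zonoids by zonotopes*, Acta Math., 162 (1989), pp. 73–141.

[3] A. CAPONNETTO AND E. DE VITO, *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math., 7 (2007), pp. 331–368.

[4] D. DŨNG, H. HARBRECHT, V. K. NGUYEN, AND C. SCHWAB, *Elliptic PDEs on log-Gaussian shapes: Sparsity and finite element discretization*, arXiv:2603.24056, 2026.

[5] M. GRIEBEL, F. Y. KUO, AND I. H. SLOAN, *The smoothing effect of integration in $\mathbb R^d$ and the ANOVA decomposition*, Math. Comp., 82 (2013), pp. 383–400.

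[6] P. A. GUTH, V. KAARNIOJA, F. Y. KUO, C. SCHILLINGS, AND I. H. SLOAN, *A quasi-Monte Carlo method for an optimal control problem under uncertainty*, arXiv:1910.10022, 2019.

[7] S. HABER, *A modified Monte-Carlo quadrature. II*, Math. Comp., 21 (1967), pp. 388–397.

[8] H. HARBRECHT, M. PETERS, AND M. SIEBENMORGEN, *Analysis of the domain mapping method for elliptic diffusion problems on random domains*, Numer. Math., 134 (2016), pp. 823–856.

[9] R. HIPTMAIR, L. SCARABOSIO, C. SCHILLINGS, AND C. SCHWAB, *Large deformation shape uncertainty quantification in acoustic scattering*, Adv. Comput. Math., 44 (2018), pp. 1475–1518.

[10] L. HÖRMANDER, *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin, 1985.

[11] D. P. KOURI, M. HEINKENSCHLOSS, D. RIDZAL, AND B. G. VAN BLOEMEN WAANDERS, *A trust-region algorithm with adaptive stochastic collocation for PDE optimization under uncertainty*, SIAM J. Sci. Comput., 35 (2013), pp. A1847–A1879.

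[12] Y. LIU, T. MAO, AND J. XU, *Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains*, arXiv:2611.13952, 2026.

[13] T. MAO AND J. XU, *Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere*, arXiv:2510.04060, 2025.

[14] M. C. MARTIN AND F. NOBILE, *PDE-constrained optimal control problems with uncertain parameters using SAGA*, arXiv:1810.13378, 2018.

[15] W. MCLEAN, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, 2000.

[16] J. MILZ, *Reliable error estimates for optimal control of linear elliptic PDEs with random inputs*, arXiv:2206.09160, 2022.

[17] E. NOVAK, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, Berlin, 1988.

[18] L. SCARABOSIO, *Multilevel Monte Carlo on a high-dimensional parameter space for transmission problems with geometric uncertainties*, arXiv:1706.08190, 2017.

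**Appendix A. Regularity Proof.** Let $\mathcal P^l$ be the space of functions of $(y,x)$ whose restrictions to $\Omega_\pm$ belong to $H^l$. We show that solving the state equation gains one derivative in this scale and that averaging loses none.

LEMMA A.1. *Let $l\ge0$. If $h\in\mathcal P^l$, then $Sh\in\mathcal P^l$. If $z\in H^l(D)$, then $Bz\in C^{l+1}(\overline{\Gamma'};H^{-1})$ and $Sz\in\mathcal P^{l+1}$.*

*Proof.* Composition with $F_y$ identifies $\mathcal P^l$ with $H^l(\Gamma'\times D_\pm)$. Since $Bh=(\det DF_y)\,h\circ F_y$, we have $\partial_y^\mu(Bh)\in L^2(\Gamma';\mathcal X^{l-|\mu|})$ for $|\mu|\le l$. The first claim follows from (2.3) and the Leibniz rule.

The operator $B(y)$ extends to $H^{-1}$, where it is strongly continuous in $y$. For $z$ independent of $y$,
$$\partial_{y_j}(Bz)=B\,\nabla\cdot(zv_j),\qquad v_j=(\partial_{y_j}F_y)\circ F_y^{-1}.$$
Iterating gives $\partial_y^\mu(Bz)\in C(\overline{\Gamma'};\mathcal X^{l-|\mu|})$ for $|\mu|\le l+1$. By (2.3), $\partial_y^\mu(A^{-1}Bz)\in C(\overline{\Gamma'};\mathcal V^{l+2-|\mu|})$ for the same $\mu$. This proves the other claims. □

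LEMMA A.2. *Suppose the projection $\psi_V$ of $\psi$ onto $V$ vanishes nowhere. If $q\in\mathcal P^l$ vanishes for $y\notin\Gamma$, then $\int_Vq(y'+y'',x)\,dy'$ belongs to $H^l(V^\perp\times D)$.*

*Proof.* The case $l=0$ is clear. Let $l\ge1$, and let $\partial$ be a coordinate derivative in $(y'',x)$. Choose $\chi_0\in C_c^\infty(-t_0,t_0)$ equal to one near $[-t_1,t_1]$, and put
$$\theta=t-y\cdot\psi(s),\qquad v=\chi_0(t)\,(\partial\theta)\,\psi_V/|\psi_V|^2\in V.$$
The smooth vector field $X=\partial+v\cdot\nabla_y$ satisfies $X\theta=0$ on $\{\theta=0\}$. It is tangent to the surface separating $\Omega_\pm$, so the distribution $Xq$ has no surface term and belongs to $\mathcal P^{l-1}$. Integration by parts in $y'$ gives
$$\partial\int_Vq\,dy'=\int_V\big(Xq+q\,\nabla_{y'}\cdot v\big)\,dy'.$$
The result follows by induction. □

*Proof of Theorem 2.4.* If $z^*\in H^l$, then Lemma A.1 gives $r,p\in\mathcal P^{l+1}$. Lemma A.2 with $V=\mathbb R^M$ and $q=\rho p$, together with (2.2), gives $z^*\in H^{l+1}$. These inclusions therefore hold for all $l$, and Sobolev embedding gives the stated smoothness. The two traces of $p$ agree because $p(y)\in H_0^1$. Lemma A.2 also yields the last assertion. □

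**Appendix B. Proof of Theorem 4.4.** A symbol of order $l$ is a smooth function $c(y,\xi)$ with $|\partial_y^\mu\partial_\xi^{\mu'}c|\le C_{\mu\mu'}(1+|\xi|)^{l-|\mu'|}$. We use the following facts from [10, Sec. 18.1]. Pseudodifferential operators of order zero are bounded on every $H^\sigma(\mathbb R^M)$. The adjoint of such an operator has the conjugate symbol, modulo order $-1$. If the symbol of $P$ is bounded away from zero for $y$ in an open set $O$ and large $|\xi|$, then for each $\zeta\in C_c^\infty(O)$,
$$\zeta=P'P+R, \tag{B.1}$$
where $P'$ has order zero and $R$ has a smooth kernel with bounded derivatives.

Let $\nu=\sum_i\omega_i\delta_{y^i}-\rho\,dy$, so that $e_Q=\int p\,d\nu$. Put $\sigma=(M+3)/2$.

LEMMA B.1. *Under the hypotheses of Theorem 4.4, there is an operator $P$ of order zero, independent of the rule, whose symbol is bounded away from zero for $y$ near $y_0$ and large $|\xi|$, such that $\|P\nu\|_{H^{-\sigma}}\lesssim\|e_Q\|$.*

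*Proof. Step 1: the transform along normals.* With $\chi_0$ as in Lemma A.2, let $\widehat e(s,\tau)$ be the Fourier transform of $\chi_0e_Q$ in $t$. Then $\iint|\widehat e|^2\,ds\,d\tau\lesssim\|e_Q\|^2$, and
$$\widehat e(s,\tau)=\int e^{-i\tau y\cdot\psi(s)}b(y,s,\tau)\,d\nu(y), \tag{B.2}$$
where
$$b(y,s,\tau)=\int e^{-i\tau t}(\chi_0p)\big(y,s,t+y\cdot\psi(s)\big)\,dt.$$
By Theorem 2.4, the function being transformed is continuous and is smooth in all variables on each side of $t=0$. Repeated integration by parts shows that $b$ is a symbol of order $-2$ in $\tau$, with
$$b=-\tau^{-2}\widetilde g(y,s)+O(|\tau|^{-3}).$$
Here $\widetilde g$ is the jump of $\partial_tp$. Tangential derivatives of $p$ do not jump, so $\widetilde g$ is a positive multiple of $g$.

*Step 2: the push-forward.* The map $\Psi(s,\tau)=\tau\psi(s)$ is a submersion when $s$ is active and $\tau\ne0$, and hence it is open there. By compactness, choose a smooth $\kappa\ge0$, supported in the active set, such that $\Psi(\{\kappa>0\}\times\mathbb R)$ contains all directions in case 1 and the closed positive orthant in case 2.

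For $W(s,\tau)$ supported in $\operatorname{supp}\kappa\times\{|\tau|\ge1\}$, let $\Psi_*W$ be the density of the image of $W\,ds\,d\tau$ under $\Psi$. Near an active point, $\psi/|\psi|$ can be completed by variables $\vartheta$ to a coordinate system on $\Sigma$. After a partition of unity, $\Psi_*W(\xi)$ is a finite sum of terms
$$|\xi|^{1-M}\int W\big(s,\pm|\xi|/|\psi(s)|\big)\,j(\pm\xi/|\xi|,\vartheta)\,d\vartheta,\qquad s=s(\pm\xi/|\xi|,\vartheta),$$
with $j\ge0$ smooth and compactly supported. Thus $\Psi_*$ maps symbols of order $l$ to symbols of order $l+1-M$. By the Cauchy–Schwarz inequality,
$$|\Psi_*W|^2\lesssim|\xi|^{1-M}\,\Psi_*(|W|^2). \tag{B.3}$$

*Step 3: the operator.* Let $\lambda(\tau)$ be smooth, equal to zero for $|\tau|\le1$ and to $|\tau|^{M+1}$ for $|\tau|\ge2$. Put $K(s,\tau)=-\kappa(s)\widetilde g(y_0,s)\lambda(\tau)$, and define
$$c(y,\cdot)=\Psi_*\big(K\,b(y,\cdot,\cdot)\big),\qquad\widehat{P\nu}(\xi)=\int e^{-iy\cdot\xi}c(y,\xi)\,d\nu(y).$$
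We extend $c$ to all $y$ by a cutoff in $C_c^\infty(\Gamma')$ that equals one on $\Gamma$. The symbol $c$ has order $(M+1)-2+(1-M)=0$, and $P$ is the adjoint of the operator with symbol $\bar c$. At $y_0$, the leading part of $c$ is $\Psi_*(\kappa\,\widetilde g(y_0,\cdot)^2|\tau|^{M-1})$. For large $|\xi|$, this function is homogeneous of degree zero, nonnegative, and positive in all directions covered in Step 2.

The exponential in (B.2) is constant on the fibers of $\Psi$, so $\widehat{P\nu}=\Psi_*(K\widehat e)$. Since $|\xi|\asymp|\tau|$, (B.3) gives
$$\|P\nu\|_{H^{-\sigma}}^2\lesssim\iint_{|\tau|\ge1}|\tau|^{-2\sigma+(1-M)+2(M+1)}|\widehat e|^2\,ds\,d\tau\lesssim\|e_Q\|^2,$$
because the exponent is zero. This settles case 1.

In case 2, replace $P$ by $\sum_TTPT$, where $T$ runs through the $2^M$ sign changes. The leading symbol at $0$ is then positive in every direction. Since $T\nu=\nu$, the norm estimate is preserved. □

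*Proof of Theorem 4.4.* Apply (B.1) with $\zeta=1$ on a cube $C_0$ about $y_0$ on which $\rho\ge2c_0>0$. By consistency, $R\nu\to0$ uniformly.

Divide $C_0$ into at least $2Q$ congruent cubes of side $h\asymp Q^{-1/M}$. At least half of them have no node in their interior. Place a rescaled copy of a fixed nonnegative, nonzero smooth bump in each of these, and let $\phi$ be the sum. Then $\int\phi\gtrsim1$ and, by interpolation between integer orders, $\|\phi\|_{H^\sigma}\lesssim h^{-\sigma}$.

Since $\phi$ vanishes at all nodes, $\langle\zeta\nu,\phi\rangle\le-2c_0\int\phi$. For large $Q$, we also have $|\langle R\nu,\phi\rangle|\le c_0\int\phi$. Lemma B.1 now gives
$$1\lesssim|\langle P'P\nu,\phi\rangle|\lesssim h^{-\sigma}\|e_Q\|.$$
Hence $\|e_Q\|\gtrsim Q^{-(M+3)/(2M)}$, and Lemma 3.2 completes the proof. □
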